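# Learning discrete Bayesian networks with optimal sample complexity in nearly quadratic time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exact recovery of the skeleton of a Bayesian network with $n$ nodes, at most $m$ states per node and arbitrary conditional probability tables. For degree $d$, Barik and Honorio gave a sample bound of order $m^5d^3\log n$ under positive definiteness, mutual incoherence and a minimum weight condition. We show that their hypotheses, as stated, do not determine the skeleton. We replace all three by one margin condition: every network that lacks one of the true edges is at Hellinger distance $\Omega(\tau)$ from the truth. We then recover the skeleton from $O(\tau^{-2}\log n)+\exp(O(\tau^{-2}\log^2 m))$ samples, and prove that both terms are necessary. The coefficient of $\log n$ has no factor of $d$ or $m$, and for fixed $m$ and $\tau$ the running time is $n^2\,\mathrm{polylog}\,n$. We also give subquadratic algorithms, one of them under a repaired form of the hypotheses of Barik and Honorio.

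## 1 Introduction

**Motivation.** Locating one dependent pair of strength $\tau$ among $n$ otherwise independent variables takes about $\tau^{-2}\log n$ samples. Learning a whole network looks more expensive, because the learner must also find out which variables to condition on, and each such choice appears to cost a further $\log n$. We show that these further costs can be avoided by an efficient algorithm.

**Definition 1 (Bayesian network).** Let $G$ be a directed acyclic graph (DAG) on $[n]=\{1,\dots,n\}$ with parent sets $\pi_r$. A distribution $P$ of categorical variables $X_1,\dots,X_n$ is a Bayesian network on $G$ if $P(x)=\prod_r P(x_r\mid x_{\pi_r})$.

**Related work.** Barik and Honorio [3] estimate each neighborhood by group-regularized least squares on encoded variables. Section 3.2 recalls their theorem.

A second line of work uses independence tests, beginning with the PC algorithm [23]. Its finite-sample analysis rests on strong faithfulness [27, 11], of which only the part concerning edges [21] matters for the skeleton. For in-degree $k$, it takes up to $n^{k+2}$ tests, and the union bound over them multiplies $\log n$ by $k$. Markov blanket methods [14, 16] need fewer tests, and the entropy argument of Bresler [4] bounds the sets that a greedy search builds. The union bound then multiplies $\log n$ by the size of those sets. Gao and Aragam [9] replace faithfulness by entropy conditions and use polynomially many samples in $n$.

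To our knowledge, the optimal rate under a faithfulness margin was known only when the skeleton is a forest [26, 10]. In that case conditioning sets of size one suffice.

**Adaptive conditioning is the difficulty.** A conditioning set chosen from the data can hide a true edge on those same data. Our remedy uses several known ideas:

- iterative reweighting, due to Clarkson [5];
- multiplicative updates on fresh samples, as in Klivans and Meka [13];
- randomized selection by the exponential mechanism [15];
- stability arguments from adaptive data analysis [7, 22, 8], with a reference law built from part of the sample [17].

The new step is to combine them so that all the adaptive choices together cost an amount of information that does not grow with $n$ (Lemma 3).

**Contributions.**

1. We recover the skeleton for an arbitrary DAG and arbitrary tables in nearly quadratic time, with leading sample cost $O(\tau^{-2}\log n)$ (Theorem 1). We assume no incoherence, eigenvalue bound, positivity or correlation decay.
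2. We prove matching lower bounds for the leading term and the additive term (Theorem 2).
3. We give a counterexample to the theorem of [3] as stated. We prove its repaired form with a weaker sample requirement and subquadratic time. Under our margin condition, time $n^{3/2+\varepsilon}$ is possible if a larger coefficient of $\log n$ is allowed (Theorem 3).

## 2 Preliminaries

Each variable takes at most $m\ge2$ values. The neighbors of a node are its parents and children. Logarithms are natural. We identify a batch of samples with its empirical distribution. Running times count operations on real numbers and random draws.

Let $D(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. We write $D_S(P,Q)$ for this distance between the marginals on a set $S$ of nodes. For $r\ne j$ and $T\subseteq[n]\setminus\{r,j\}$, define
$$h_P(r,j\mid T)=D\big(P_{rjT},\;P_TP_{r|T}P_{j|T}\big).$$
This vanishes exactly when $X_r$ and $X_j$ are independent given $X_T$. We set $h_P(r,j\mid T)=0$ when $j\in T$.

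**Lemma 1.** Write $h_P=h_P(r,j\mid T)$.

1. $|h_P-h_Q|\le4D_{T\cup\{r,j\}}(P,Q)$.
2. $h_P^2\le I_P(X_r;X_j\mid X_T)$, the conditional mutual information.
3. $h_P^2\le\|P_{rjT}-P_TP_{r|T}P_{j|T}\|_1\le2h_P$. In particular, if $f(X_j)$ is a uniform sign independent of $X_T$ and $|g|\le1$, then $h_P\ge\frac12|\mathbb E f(X_j)g(X_r)|$.
4. If $\hat p$ is the empirical law of $s$ independent draws from a law $p$ on at most $M$ points, then $\mathbb E\exp(sD(\hat p,p)^2/2)\le2^M$.

(Proof in Appendix A.)

We also use a standard consequence of data processing. For any laws $Q_1,Q_2$ and any event $\mathcal E$,
$$Q_1(\mathcal E)\log\frac1{Q_2(\mathcal E)}\le \mathrm{KL}(Q_1\|Q_2)+\log2.\tag{1}$$

## 3 Problem Description

We observe $N$ independent samples from a Bayesian network $P$ on an unknown DAG $G$. The task is to output the skeleton of $G$, that is, its edges without their directions.

### 3.1 Our Main Assumption

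**Assumption 1 (Edge margin).** For a known $\tau\in(0,1]$, every edge $\{r,j\}$ and every $T\subseteq[n]\setminus\{r,j\}$ satisfy $h_P(r,j\mid T)\ge\tau$.

This is strong adjacency faithfulness. Up to a factor of four, it says that no network close to $P$ can do without an edge of $G$:

- Suppose $Q$ is a network in which $r$ and $j$ are not adjacent. Then $h_Q(r,j\mid T)=0$ for the parent set $T$ of one of them, so $D(P,Q)\ge\tau/4$ by Lemma 1.
- Conversely, for any $T$, the law $P_TP_{r|T}P_{j|T}P_{\mathrm{rest}|r,j,T}$ is a network without the edge $\{r,j\}$. Its distance from $P$ is $h_P(r,j\mid T)$.

Lemma 1(2) and the chain rule show that every degree is at most $\tau^{-2}\log m$.

### 3.2 The Regression Conditions of Barik and Honorio

In [3], a variable with $\rho_r+1$ states is encoded as a vector in $\{-1,0,1\}^{\rho_r}$. Fix a node $r$. Let $Y$ be its code, $Z$ the concatenated codes of the other nodes, $S$ the coordinates of $Z$ that belong to neighbors, and $H=\mathbb E ZZ^\top$. Let $W^*$ be the least-squares coefficient matrix of $Y$ on $Z_S$, with one block $W_i^*$ per neighbor. Let $\sigma$ and $\mu$ bound the residual $e$ through $\|e\|_\infty\le2\sigma$ and $\|\mathbb E|e|\|_\infty\le\mu$.

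Their theorem assumes, for each $r$, that
$$H_{SS}\succeq CI,\qquad\text{each node's block of rows of }H_{S^cS}H_{SS}^{-1}\text{ has entrywise }\ell_1\text{ norm}\le1-\alpha.\tag{2}$$
It takes $N>(m-1)^2|S|^3\log\sum_i\rho_i$ and a penalty $\lambda$ above a quantity of order $(\sigma\sqrt{\log n}+\mu)/\sqrt N$. It also requires
$$\min_i\|W_i^*\|_F>\frac{4m}C\Big(\frac{\alpha}{4(1-\alpha)}+\sqrt{\rho_r}+1\Big)\sqrt{|S|}\,\lambda.\tag{3}$$
The claimed conclusion is exact recovery with probability $1-\exp(-\Omega(N\lambda^2))$.

The proof in [3] in fact uses $\lambda>4\mu\sqrt{\rho_r(m-1)}/\alpha$, with no factor $N^{-1/2}$. We call the statement with this added requirement the *repaired theorem*. Section 5.3 shows that some addition is unavoidable.

## 4 Modeling

### 4.1 An Idealized Search

Suppose first that $P$ is known. Start with $T=\emptyset$, and keep adding any node $j$ with $h_P(r,j\mid T)\ge\tau$. Each addition raises $I(X_r;X_T)$ by at least $\tau^2$. The search therefore stops within $\tau^{-2}\log m$ steps, and $T$ then contains every neighbor of $r$. This is the argument of [4]. Running it on samples, with a union bound over all possible $T$, costs $\tau^{-4}\log m\log n$ samples.

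Our method instead runs many short randomized searches on one batch. Each resulting set is evaluated on a fresh block whose size does not depend on $n$. Candidates that look independent of $X_r$ on that block lose weight.

### 4.2 Our Method

The inputs are $m$, $\tau$, a failure probability $\delta\in(0,1)$, and a bound $k\le\tau^{-2}\log m$ on the in-degree. The value $k=\lfloor\tau^{-2}\log m\rfloor$ is always valid. Set
$$\theta=\tau/20,\qquad K=\lfloor\theta^{-2}\log m\rfloor+1,\qquad M=m^{K+2},\qquad L=\lceil4M/\theta^2\rceil,$$
$$N_0=\big\lceil\theta^{-2}\big(50\log(n/\delta)+M^4\big)\big\rceil,\qquad y=N_0\theta^2,\qquad R=\lfloor2N_0/L\rfloor.$$
These choices give
$$M\ge\max\{K+1,2^{280}\},\qquad y\ge M^4,\qquad y/5\le MR\le y/2.\tag{4}$$

Split $N=6N_0$ samples into batches $A$, $B$ and $F$ of size $2N_0$. Cut $R$ disjoint blocks $B_1,\dots,B_R$ of size $L$ from $B$.

**One run for node $r$.** Give each $j\ne r$ weight $w_j=1$. For $t=1,\dots,R$, perform the following round. Stop early if all weights are zero.

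1. Put $p_t(j)=w_j/\sum_iw_i$ and $T=\emptyset$.
2. Make at most $K$ draws. Each draw returns a node $j\neq r$ or the symbol $\bot$, with probabilities proportional to
$$p_t(j)\exp\big(2M\,h_A(r,j\mid T)/\theta\big)\qquad\text{and}\qquad e^{4M},$$
respectively. A drawn node is added to $T$. Drawing $\bot$ ends this step. Call the final set $T_t$.
3. Add the nodes of $T_t$ to a list $\mathcal L_r$ and set their weights to zero.
4. For each $j\notin T_t\cup\{r\}$ with $h_{B_t}(r,j\mid T_t)\le15\theta$, multiply $w_j$ by $e^{-M}$. We say that $j$ is *penalized*.

For each $r$, make $\lceil\log_2(4n/\delta)\rceil$ runs on the same data with independent coins. All of them add to the same list $\mathcal L_r$, which is initially empty.

**Pruning.** Report $\{i,r\}$ as an edge if $i\in\mathcal L_r$, $r\in\mathcal L_i$, and $h_F(r,i\mid T)>\tau/2$ for every $T$ of size at most $k$ contained in $\mathcal L_r\setminus\{i\}$ or in $\mathcal L_i\setminus\{r\}$.

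## 5 Main Result

### 5.1 Technical Lemmas

Fix a node $r$ and one run. Write $p_t\{\cdot\}$ for the $p_t$-mass of a set of nodes. We call round $t$

- *settled* if $p_t\{j:h_A(r,j\mid T_t)>3\theta\}\le e^{-M}$;
- *distorted* if $p_t\{j:D_{T_t\cup\{r,j\}}(A,P)>2\theta\}>2e^{-M}$;
- *good* if $p_t\{j:h_P(r,j\mid T_t)>11\theta\}\le3e^{-M}$.

By Lemma 1(1), a round that is settled and not distorted is good. We first show that the randomized search usually succeeds on the batch $A$.

**Lemma 2.** For every data set, with probability at least $7/8$ over the coins, at most $R/4$ rounds are unsettled.

(Proof in Appendix B.)

A run selects on the order of $\log n$ nodes using $A$. The next lemma shows that $A$ nevertheless stays accurate on the selected sets. Its exceptional probability over the data is small enough for a union bound over $r$.

**Lemma 3.** With probability at least $1-e^{-y/8}$, the data are such that the run has no distorted round with probability at least $7/8$ over the coins.

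(Proof in Appendix C.)

Finally, good rounds shrink the total weight faster than the weight of an unlisted neighbor can shrink.

**Lemma 4.** Suppose Assumption 1 holds. Over the data and the coins together, the probability that at least $3R/4$ rounds are good and the run misses a neighbor of $r$ is at most $2ne^{-y/25}$.

(Proof in Appendix D.)

### 5.2 Statement of Main Theorem

**Theorem 1.** Let $P$ be a Bayesian network on $n$ nodes, with at most $m$ states per node, that satisfies Assumption 1. For an absolute constant $c$, the method of Section 4.2 uses
$$N\le c\,\tau^{-2}\log(n/\delta)+\exp\big(c\,\tau^{-2}\log^2m\big)$$
samples and $O(n^2N^4+nN^{2k+4})$ operations. With probability at least $1-\delta$, all of the following hold.

1. Each list $\mathcal L_r$ contains all parents and children of $r$.
2. No nonadjacent pair is reported.
3. Every edge is reported, so the output is the skeleton of $G$.

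The proof is in Appendix E. It uses Assumption 1 only for $|T|\le K$.

### 5.3 Illustrative Examples

**A counterexample to the theorem of [3] as stated.** Let $X_1,X_2$ be independent uniform signs. Let $X_3$ be a sign with $\mathbb E[X_3\mid X_1,X_2]=(X_1+X_2)/4$. Encode each variable by its value. This law is a Bayesian network on both $G:1\to3\leftarrow2$ and the complete DAG $G':3\to1,\ 3\to2,\ 1\to2$.

For $G$, every regression weight is $1/4$, and the incoherence norm is at most $1/4$. For $G'$, incoherence is vacuous. The weights are $(-1/15,4/15)$ at nodes 1 and 2, and $(1/4,1/4)$ at node 3. Both graphs satisfy (2) with $C=3/4$ and $\alpha=1/2$.

With $\lambda=N^{-1/4}$ and $N$ large, both graphs satisfy all the stated hypotheses, including (3), and $N\lambda^2\to\infty$. The same estimator would then return each of two different skeletons with probability tending to one, which is impossible.

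Assumption 1 distinguishes the two graphs. It holds for $G$ with $\tau=1/8$ by Lemma 1(3), and it fails for $G'$.

**A network without correlation decay.** Let $U,V_0,\dots,V_n$ be independent uniform signs, and put $X_i=(U,V_{i-1},V_i)$. This is a network on a path. It satisfies Assumption 1 with $\tau=1/2$, although all the variables share the bit $U$. Under a common dummy encoding, $H_{SS}$ is singular at every interior node, so (2) fails.

**No estimator covers both sets of hypotheses.** Let $X_1,X_2$ be independent uniform signs, and let $X_3,X_4$ be their minimum and maximum. Since $X_1+X_2=X_3+X_4$, a complete DAG satisfies the repaired hypotheses with $e=0$. The DAG with the four edges from $\{1,2\}$ to $\{3,4\}$ satisfies Assumption 1 for some $\tau>0$. For this reason we treat the repaired hypotheses separately, in Theorem 3.

### 5.4 Sample And Time Complexity

The first term in Theorem 1 is optimal up to a constant factor. The second is optimal up to the constant in the exponent.

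**Theorem 2.** Let $\delta,\tau\in(0,1/4]$, $m\ge8$ and $n\ge\tau^{-2}\log m$. Suppose an estimator recovers the skeleton with probability at least $1-\delta$ for every network in Theorem 1. Then, for an absolute constant $c'>0$,
$$N\ge\max\Big\{\frac{\log(n/\delta)}{16\tau^2},\ \exp\big(c'\tau^{-2}\log^2m\big)\Big\}.$$

(Proof in Appendix F.)

The table compares methods under Assumption 1, for fixed $m,\tau$ and growing $n$. Its first two rows are what Lemma 1 and a union bound give for the earlier approaches.

| Method | Order of the coefficient of $\log n$ | Time, up to logarithms |
|---|---|---|
| Exhaustive tests [23] | $k\tau^{-2}$ | $n^{k+2}$ |
| Greedy search [14, 4] | $\tau^{-4}\log m$ | $n^2$ |
| Theorem 1 | $\tau^{-2}$ (optimal) | $n^2$ |

The running time can also be brought below quadratic. For this we use the fast correlation detection of Valiant [25] and of Karppa, Kaski and Kohonen [12]. Fast inner product search has been applied to greedy regression [6] and to robust estimation [20]. Peixoto [19] gives a subquadratic network reconstruction method whose analysis relies on a conjecture. Let $\omega$ be the matrix multiplication exponent, which is at most $9/4$ [18, 2].

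**Theorem 3.** Treat all parameters other than $n$ as constants. In each of the following settings, the skeleton can be recovered with probability $1-O(1/n)$.

1. Suppose Assumption 1 holds, and let $\varepsilon>0$. Then $O(\log n)$ samples and time $O(n^{\gamma+\varepsilon})$ suffice, where $\gamma=\max\{2\omega/3,\,1+2\omega/9\}\le3/2$.
2. Suppose each node $r$ satisfies (2). Let $\eta_r$ be the largest absolute entry of $\mathbb E Ze^\top$. Suppose we are given numbers $\lambda_r\ge\lambda_0>0$ with
$$\lambda_r\ge4\eta_r/\alpha,\qquad\min_i\|W_i^*\|_F\ge2\sqrt{\rho_r|S|}\,\lambda_r/C.$$
Then $N=c\,\alpha^{-2}\max_r\big(|S|^2/C^2+\sigma^2/\lambda_r^2\big)\log(nm)$ samples and time $O(n^{2-\kappa})$ suffice. Here $c$ is absolute, and $\kappa>0$ depends only on $\alpha$ and $\lambda_0$.

(Proof in Appendix G.)

Since $\eta_r\le\mu$, the second statement covers every network in the repaired theorem. It replaces the factor $(m-1)^2|S|^3$ by $|S|^2$, and polynomial time by subquadratic time.

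## 6 Concluding Remarks

Under an edge margin, learning a discrete Bayesian network has the same leading sample cost as locating one dependent pair, and this cost is attained in nearly quadratic time.

The result has limits. Our constants are far too large for practice, and strong faithfulness is a real restriction [24]. The additive term is optimal over the whole class, but for small $k$ exhaustive testing has a smaller additive term and needs the margin only for $|T|\le k$. We do not know whether the optimal coefficient and the exponent $3/2$ can be achieved together.

## Appendix A. Proof of Lemma 1

The distance $D$ does not increase under marginalization. It is unchanged when the same conditional law is appended to both arguments. Conditional laws on null events may be chosen arbitrarily.

Put $x=D_{T\cup\{r,j\}}(P,Q)$. Then $D(P_{rT}P_{j|T},Q_{rT}P_{j|T})\le x$, and
$$D(Q_{rT}P_{j|T},Q_{rT}Q_{j|T})=D(Q_TP_{j|T},Q_{jT})\le D(Q_T,P_T)+D(P_{jT},Q_{jT})\le2x.$$
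The two conditionally independent laws are therefore within $3x$ of each other. The triangle inequality gives statement 1.

Statements 2 and 3 are the standard bounds $D^2\le\mathrm{KL}$ and $D(p,q)^2\le\|p-q\|_1\le2D(p,q)$. For the last part of statement 3, observe that $fg$ has mean zero under $P_TP_{r|T}P_{j|T}$.

Agrawal [1] proves $\mathbb E\exp(u\,\mathrm{KL}(\hat p\|p))\le(1-u/s)^{-(M-1)}$ for $0\le u<s$. Taking $u=s/2$ gives statement 4. ∎

## Appendix B. Proof of Lemma 2

Call a draw a *misstep* in either of two cases.

- It returns a node $j$ with $h_A(r,j\mid T)<\theta$. Such nodes have total unnormalized mass at most $e^{2M}$, while $\bot$ has mass $e^{4M}$. This case has probability at most $e^{-2M}$.
- It returns $\bot$ although $p_t\{j:h_A(r,j\mid T)>3\theta\}>e^{-M}$. The nodes then have total mass at least $e^{5M}$. This case has probability at most $e^{-M}$.

In a round without missteps, each drawn node raises $I_A(X_r;X_T)$ by at least $\theta^2$. Since $K\theta^2>\log m$, the $K$ draws cannot all be nodes. The round thus ends with $\bot$ and is settled.

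Each round is therefore unsettled with probability at most $2Ke^{-M}\le1/32$. Markov's inequality completes the proof. ∎

## Appendix C. Proof of Lemma 3

The *transcript* of a run is its sequence of drawn symbols. Together with $B$, it determines every $p_t$ and $T_t$.

For the analysis, draw a sequence $J$ of $N_0$ row indices of $A$ independently and uniformly. Then draw a uniform set $U$ of $N_0$ indices among those that do not occur in $J$. By symmetry, $U$ alone is a uniform $N_0$-subset of the $2N_0$ indices. Write $A_J$ and $A_U$ for the corresponding batches.

With the data fixed, define two laws for $(J,U,\text{transcript})$:

- Under $Q_1$, the transcript comes from the actual run and is independent of $(J,U)$.
- Under $Q_2$, it comes from the run that uses $A_J$ in place of $A$.

Let $\mathcal E$ be the event that some round satisfies
$$p_t\{j:D_{T_t\cup\{r,j\}}(A_U,P)>\theta\}>e^{-M}.$$

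**Step 1: the two laws are close for every data set.** Fix a history of draws, with current set $T$. Let $\nu$ and $\nu'$ be the laws of the next symbol when $A$ and $A_J$ are used, respectively. Then $\nu'\propto\nu e^{\Delta}$, where $\Delta_\bot=0$ and
$$\Delta_j=\frac{2M}\theta\big(h_{A_J}(r,j\mid T)-h_A(r,j\mid T)\big).$$
Using $\log x\le x-1$ and $e^x\le x+e^{x^2}$, we obtain
$$\mathrm{KL}(\nu\|\nu')=\log\mathbb E_\nu e^{\Delta}-\mathbb E_\nu\Delta\le\mathbb E_\nu\big[e^{\Delta^2}-1\big].$$
By Lemma 1(1),
$$\Delta_j^2\le\frac{128M^2}{y}\cdot\frac{N_0}{2}D_{T\cup\{r,j\}}(A_J,A)^2.$$
The batch $A_J$ is an independent sample from $A$, and the marginal in question has at most $M$ cells. Since $128M^3\le y$, Lemma 1(4) and Jensen's inequality give
$$\mathbb E_Je^{\Delta_j^2}\le2^{128M^3/y}\le1+128M^3/y.$$
Under $Q_1$ the history is independent of $J$, and there are at most $RK$ draws. The chain rule and (4) yield
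$$\mathrm{KL}(Q_1\|Q_2)\le RK\cdot128M^3/y\le64KM^2.\tag{5}$$
This bound does not depend on $n$.

**Step 2: $\mathcal E$ is very unlikely under $Q_2$.** Now average over the data as well. Given $(J,U)$, the rows of $A_U$ are independent of $A_J$, of $B$ and of the coins. In the modified run they are therefore independent of all $p_t$ and $T_t$. Lemma 1(4), Markov's inequality and a union bound over rounds give
$$\mathbb E_{\mathrm{data}}\,Q_2(\mathcal E)\le R\,e^M\,2^Me^{-y/2}\le e^{-y/4}.$$
Hence $Q_2(\mathcal E)\le e^{-y/8}$ with probability at least $1-e^{-y/8}$ over the data. For such data, (1), (4) and (5) give
$$Q_1(\mathcal E)\le\frac{8(64KM^2+1)}{y}\le\frac1{16}.\tag{6}$$

**Step 3: a distorted round makes $\mathcal E$ likely under $Q_1$.** Fix a transcript with a distorted round $t$. Let $\mathcal D$ be the set of $j$ with $D_{T_t\cup\{r,j\}}(A,P)>2\theta$, so that $p_t(\mathcal D)>2e^{-M}$.

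Under $Q_1$, the set $U$ is still uniform given the transcript. A cell with frequency $a>0$ in $A$ has a frequency $\hat a$ in $A_U$ with mean $a$ and variance at most $a/N_0$. Since $(\sqrt{\hat a}-\sqrt a)^2\le(\hat a-a)^2/a$, every $j$ satisfies
$$\mathbb E_U\,D_{T_t\cup\{r,j\}}(A_U,A)^2\le M/N_0.$$
This distance thus exceeds $\theta$ with probability at most $M/y\le1/4$.

By Markov's inequality, with probability at least $1/2$ the distance is at most $\theta$ on at least half of the mass of $\mathcal D$. The triangle inequality then shows that $\mathcal E$ occurs. The probability of a distorted round is therefore at most $2Q_1(\mathcal E)$, which is at most $1/8$ by (6). ∎

## Appendix D. Proof of Lemma 4

Condition on everything that happens before $B_t$ is read. This fixes $p_t$, $T_t$ and whether round $t$ is good. By Lemma 1, each $j$ satisfies
$$\Pr\big[\,|h_{B_t}(r,j\mid T_t)-h_P(r,j\mid T_t)|>4\theta\,\big]\le2^Me^{-L\theta^2/2}\le e^{-M}.\tag{7}$$

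**The weight of a neighbor.** A neighbor $i\notin T_t$ has $h_P(r,i\mid T_t)\ge20\theta$. By (7), it is penalized with conditional probability at most $e^{-M}$. Its number of penalties $b_i$ therefore satisfies $\mathbb Ee^{Mb_i}\le2^R$. The probability that some neighbor has $b_i\ge R/4$ is at most $n2^Re^{-MR/4}$.

**The total weight.** Let $\Phi_t$ be the total weight after round $t$, and let $g_t$ be the number of good rounds so far. Both are held constant after an early stop. The total weight never increases.

By (7), a node $j\notin T_t$ with $h_P(r,j\mid T_t)\le11\theta$ escapes the penalty with probability at most $e^{-M}$. In a good round, the conditional mean of $\Phi_t/\Phi_{t-1}$ is thus at most $3e^{-M}+e^{-M}+e^{-M}$. Hence $\Phi_t(e^M/5)^{g_t}$ is a nonnegative supermartingale that starts below $n$.

Suppose that $g_R\ge3R/4$ and that a neighbor $i$ with $b_i<R/4$ is never listed. Then $\Phi_R\ge e^{-MR/4}$, so the supermartingale ends at a value of at least $e^{MR/2}5^{-R}$. This has probability at most $n5^Re^{-MR/2}$.

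By (4), the two probabilities sum to at most $2ne^{-MR/5}\le2ne^{-y/25}$. ∎

## Appendix E. Proof of Theorem 1

**Proof of the first statement.** Fix $r$. By Markov's inequality, outside a set of data of probability $16ne^{-y/25}$, the event in Lemma 4 has probability at most $1/8$ over the coins. Exclude also the exceptional data of Lemma 3. Over all $r$, the excluded data have probability at most $17n^2e^{-y/25}\le\delta/4$.

For the remaining data, a run has all of the following properties with probability at least $5/8$:

- at most $R/4$ rounds are unsettled;
- no round is distorted;
- the event in Lemma 4 does not occur.

If such a run stops early, it has listed every other node. Otherwise it has at least $3R/4$ good rounds, and so it lists every neighbor. The runs are independent given the data. The probability that all runs fail for some $r$ is thus at most $n2^{-\log_2(4n/\delta)}=\delta/4$.

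**Proof of the second and third statements.** Each list has at most $KR\lceil\log_2(4n/\delta)\rceil\le y^2/2$ elements. Pruning therefore makes at most $ny^{2k+2}$ tests, each on at most $K+2$ nodes. These tests are chosen independently of $F$. By Lemma 1, all the tested values are within $4\theta=\tau/5$ of their population values, except with probability
$$ny^{2K+2}\,2^Me^{-y}\le ne^{-y/2}\le\delta/4.$$

Suppose that this holds and that the lists contain all neighbors. Every edge then passes all of its tests by Assumption 1. If $i$ and $r$ are nonadjacent, one of them, say $i$, is not a descendant of the other. The local Markov property gives $h_P(r,i\mid\pi_r)=0$. Since $\pi_r\subseteq\mathcal L_r\setminus\{i\}$ and $|\pi_r|\le k$, the pair is not reported.

**Resources.** The sample bound follows from $\log M=O(\tau^{-2}\log^2m)$. One evaluation of $h$ costs $O(NK+M)=O(N^2)$ operations. The runs make $O(n^2y^2)$ evaluations, and pruning makes $O(ny^{2k+2})$. Since $y\le N$, the time bound follows. ∎

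## Appendix F. Proof of Theorem 2

**The logarithmic term.** Let $P_0$ be uniform on $\{\pm1\}^n$. For a pair $e$, let $P_e$ give that pair correlation $2\tau$ and uniform marginals, with all other coordinates independent and uniform. These are networks with no edge and one edge, respectively. They satisfy Assumption 1 by Lemma 1(3). Moreover, $\mathrm{KL}(P_e\|P_0)\le\chi^2(P_e\|P_0)=4\tau^2$.

Under $P_0$, some one-edge graph $\{e\}$ is returned with probability at most $\delta/\binom n2\le\delta/n$. Under $P_e$, it is returned with probability at least $3/4$. By (1),
$$4\tau^2N\ge\tfrac34\log(n/\delta)-\log2\ge\tfrac14\log(n/\delta).$$

**The additive term.** Put $b=\lfloor\log_2m\rfloor\ge3$. Let $g$ be the largest odd integer not exceeding $1/(12\tau^2)$, so that $g\ge1/(36\tau^2)$.

Take $b-1$ groups of $g$ independent source nodes. Source $i$ is a uniform element $(U_i,V_i,V_i')$ of $\{\pm1\}^{b-2}\times\{\pm1\}^2$. Write $U$ for the tuple of all $U_i$. It is uniform on a set of size $\Gamma=2^{(b-1)(b-2)g}$.

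Add two nodes $u$ and $v$, each a child of every source. Node $u$ holds a sign $Y_u$ and the majority of the $V_i$ in each group. Node $v$ holds a sign $Y_v$ and the majority of the $V_i'$ in each group. This uses $(b-1)g+2\le n$ nodes with $2^b\le m$ states each. Any remaining nodes are isolated. We consider two ways to define the signs:

- In $P_f$, we set $Y_u=Y_v=f(U)$ for a fixed sign function $f$. The nodes $u$ and $v$ are nonadjacent.
- In $P_*$, the sign $Y_u$ is fresh and uniform, and $Y_v=Y_u$. There is an edge $u\to v$.

In all of these networks, $V_i$ is independent of the collection of nodes other than $i$ and $u$. Its correlation with the majority of its group is $\mathbb E|V_1+\dots+V_g|/g$. This is at least $1/\sqrt{3g}$ by Hölder's inequality, since the sum has second moment $g$ and fourth moment at most $3g^2$.

Lemma 1(3) therefore gives the edge $\{i,u\}$ margin at least $1/\sqrt{12g}\ge\tau$. The same holds for $\{i,v\}$. In $P_*$, the edge $\{u,v\}$ has margin at least $1/2$. All of the networks thus satisfy Assumption 1.

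Choose $f$ uniformly at random. Given that the $N$ observed values of $U$ are distinct, the samples from this mixture have the same law as samples from $P_*$. The total variation distance is thus at most $N^2/(2\Gamma)$. The estimator forces it to be at least $1-2\delta\ge1/2$. Hence $N\ge\sqrt\Gamma\ge\exp(c'\tau^{-2}\log^2m)$. ∎

## Appendix G. Proof of Theorem 3

We use Corollaries 1.9 and 2.6 of [12], in the two-list form of Remark 1.2 of that paper.

**Fact [12].** Fix $0<a<a'<1$. Consider two lists of at most $n$ vectors, of norm at most one and dimension $\mathrm{polylog}\,n$. Suppose that at most $q$ cross pairs have absolute inner product above $a$. Then all cross pairs with absolute inner product at least $a'$ can be listed, with superpolynomially small failure probability, in the following times:

- $O(n^{2-\kappa})$ for some $\kappa=\kappa(a,a')>0$, if $q\le n^{5/4+o(1)}$;
- $O(n^{2\omega/3+\varepsilon}+qn^{2\omega/9+\varepsilon})$, if $a$ is small enough in terms of $a'$ and $\varepsilon$.

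The cited statements concern sign vectors. To apply them, pad the vectors to unit norm, using a separate new coordinate for each list. Then take the signs of $\lceil\log^2n\rceil$ common Gaussian projections. By Hoeffding's inequality, each cross inner product $x$ becomes a normalized inner product $\frac2\pi\arcsin x+o(1)$, uniformly over pairs.

**Lemma 5.** Fix constants $K'$ and $0<a_1<\dots<a_\ell<1$. Attach a bounded number of *data vectors* to each node $j$, and a bounded number of *query vectors* to each pair $(r,T)$ with $|T|\le K'$. Suppose that all of them have norm at most one and can be computed in time $\mathrm{polylog}\,n$.

Let $s(r,j\mid T)$ be the largest absolute inner product between a query vector of $(r,T)$ and a data vector of $j$. Suppose that there are no distinct nodes $r,j_1,\dots,j_{K'}$ with $s(r,j_t\mid\{j_1,\dots,j_{t-1}\})>a_1$ for all $t$.

Then, with probability $1-O(1/n)$, one can find sets $T_r$ with $|T_r|<K'$ such that
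$$s(r,j\mid T_r)\le a_\ell\qquad\text{for all }r\text{ and all }j\notin T_r\cup\{r\}.$$
This takes time $n^{1+1/\ell+o(1)}$, plus $O(1)$ uses of the Fact with consecutive thresholds $(a_{i-1},a_i)$ and $q=n^{1+1/\ell+o(1)}$.

*Proof.* We use nested random samples, in the manner of [5]. Put $\mathcal P_\ell=[n]$. Form $\mathcal P_{i-1}$ by keeping each element of $\mathcal P_i$ independently with probability $n^{-1/\ell}$. With probability $1-O(1/n)$, we have $|\mathcal P_1|=O(n^{1/\ell})$.

Fix $r$, $T$ and $i$, and condition on $\mathcal P_i$. If more than $(K'+3)n^{1/\ell}\log n$ nodes of $\mathcal P_i\setminus(T\cup\{r\})$ score above $a_{i-1}$, then $\mathcal P_{i-1}$ misses all of them with probability at most $n^{-K'-3}$. A union bound excludes this for all $r$, $T$ and $i$.

Start with empty sets $T_r$ and make $K'$ passes. Every node begins each pass as *active*. For $i=1,\dots,\ell$, each active $r$ looks for a node of $\mathcal P_i\setminus(T_r\cup\{r\})$ that scores above $a_i$. If one is found, it is added to $T_r$, and $r$ is inactive for the rest of the pass.

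Level 1 is searched directly. At level $i\ge2$, an active node has no candidate above $a_{i-1}$ in $\mathcal P_{i-1}$. It therefore has $O(n^{1/\ell}\log n)$ such nodes in $\mathcal P_i$, even counting $T_r\cup\{r\}$. One use of the Fact then serves all active nodes.

Each node receives fewer than $K'$ additions. In the last pass it therefore finds nothing at level $\ell$, which is the claim. ∎

**Proof of the first statement.** Let $\hat P$ and $\hat{\mathbb E}$ denote the empirical law and mean. We view a function of one sample as a vector in $\mathbb R^N$, scaled by $N^{-1/2}$.

The data vectors of $j$ are the indicators $\mathbf 1\{X_j=x_j\}$. The query vectors of $(r,T)$ are $f(X_r,X_T)-\hat{\mathbb E}[f\mid X_T]$, for all sign-valued functions $f$. Their number does not depend on $n$. The inner product of such a pair is
$$\sum_{x_r,x_T}f(x_r,x_T)\big(\hat P_{rjT}-\hat P_T\hat P_{r|T}\hat P_{j|T}\big)(x_r,x_j,x_T).$$
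Maximizing over $f$ and $x_j$, and using Lemma 1(3), gives
$$h_{\hat P}(r,j\mid T)^2/m\le s(r,j\mid T)\le2h_{\hat P}(r,j\mid T).$$

Take $\ell=\lceil2/\varepsilon\rceil$ and $a_\ell=\tau^2/(4m)$. Choose $a_{\ell-1},\dots,a_1$ in turn, each small enough for the second time bound of the Fact with $\varepsilon/3$. By Lemma 1(2) and the chain rule, Lemma 5 applies with $K'=\lceil4a_1^{-2}\log m\rceil$. In time $O(n^{\gamma+\varepsilon})$, it returns sets with $h_{\hat P}(r,j\mid T_r)\le\tau/2$ for all $j\notin T_r\cup\{r\}$.

By Lemma 1(4), $O(\log n)$ samples bring every marginal on at most $K'+2$ nodes within Hellinger distance $\tau/10$ of the truth, with probability $1-O(1/n)$. All relevant values of $h$ are then accurate to $0.4\tau$, so $T_r$ contains every neighbor of $r$. Pruning over all subsets of these lists recovers the skeleton, as in Appendix E.

**Proof of the second statement.** We may assume $\lambda_0\le1/2$. The data vectors of $j$ are its encoded coordinates. For each coordinate $Y'$ of $Y$, let $w$ minimize
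$$\tfrac12\hat{\mathbb E}(Y'-w^\top Z)^2+\lambda_r\|w\|_1$$
among vectors supported on the coordinates of $T$. The corresponding query vector of $(r,T)$ is $(\lambda_0/\lambda_r)(Y'-w^\top Z)$. It does not depend on the choice of minimizer. Comparison with $w=0$ shows that its norm is at most one.

Take $\ell=4$ and $a_i=(1+i\alpha/32)\lambda_0$. If a new node scores above $a_1$, then moving a single new coordinate lowers one of the objectives by at least $(\alpha\lambda_0/32)^2/2$. The objectives are nonnegative and initially sum to at most $m/2$. Lemma 5 therefore applies with a constant $K'$, and it runs in time $O(n^{2-\kappa})$.

For each final fit $w$, put $g=\hat{\mathbb E}[Z(Y'-w^\top Z)]$. Lemma 5 and the optimality conditions give
$$\|g\|_\infty\le(1+\alpha/8)\lambda_r,\qquad g_j=\lambda_r\operatorname{sign}(w_j)\ \text{ whenever }w_j\ne0.\tag{8}$$
We report as neighbors of $r$ the nodes that have a nonzero coefficient in one of its fits.

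Let $w^*$ and $e'$ be the column of $W^*$ and the coordinate of $e$ that correspond to $Y'$, with $w^*$ extended by zeros. Put $\xi=\hat{\mathbb E}Ze'$ and $\hat H=\hat{\mathbb E}ZZ^\top$. By Hoeffding's inequality, with probability $1-O(1/n)$, the following hold for all nodes and coordinates:

- every entry of $\hat H-H$ has absolute value at most $\alpha C/(8|S|)$;
- $\|\xi-\mathbb E\xi\|_\infty\le\alpha\lambda_r/16$.

If $S$ is empty, the first condition and all terms involving $S$ are omitted. Note that $\mathbb E\xi_S=0$ and $\|\mathbb E\xi\|_\infty\le\alpha\lambda_r/4$.

The first bound gives $\hat H_{SS}\succeq\frac78CI$. Put $Q=H_{S^cS}H_{SS}^{-1}$ and $\hat Q=\hat H_{S^cS}\hat H_{SS}^{-1}$. Then
$$\hat Q-Q=\big[(\hat H-H)_{S^cS}-Q(\hat H-H)_{SS}\big]\hat H_{SS}^{-1}.$$
Each row of this matrix has $\ell_1$ norm at most $|S|\cdot\frac{8}{7C}\cdot\frac{2\alpha C}{8|S|}\le\alpha/2$. The rows of $\hat Q$ thus have $\ell_1$ norm at most $1-\alpha/2$.

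Let $v=\xi-g=\hat H(w-w^*)$, so that $\|v_S\|_\infty\le(1+3\alpha/16)\lambda_r$. The vector $v_{S^c}-\hat Qv_S$ is the Schur complement of $\hat H_{SS}$ applied to $w_{S^c}$. That complement is positive semidefinite, so (8) gives
$$0\le w_{S^c}^\top(v_{S^c}-\hat Qv_S)\le\lambda_r\|w_{S^c}\|_1\Big[\frac{5\alpha}{16}-1+\Big(1-\frac\alpha2\Big)\Big(1+\frac{3\alpha}{16}\Big)\Big].$$
The bracket equals $-3\alpha^2/32$. Hence $w_{S^c}=0$, and no nonneighbor is reported.

It follows that
$$\|w-w^*\|_2=\|\hat H_{SS}^{-1}v_S\|_2<2\sqrt{|S|}\,\lambda_r/C.$$
Over the $\rho_r$ columns, the total Frobenius error is below $\min_i\|W_i^*\|_F$. Every neighbor therefore has a nonzero block. ∎
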